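\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Rad}{\hat{\mathfrak{R}}_{\mathbb{S}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Generalization Bound for Piecewise-Linear Regression Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the generalization bound of Lefakis, Zadorozhnyi and Blanchard for regression trees with norm-constrained linear models at the leaves. The original argument needs both the contraction principle and a Talagrand-type concentration inequality. We show that the textbook proof of contraction does the work of both once a square is subtracted from each summand. The theorem follows for every norm, with smaller constants, and nothing deeper than Hoeffding's lemma is assumed. Separately, we show that the explicit $\ell_2$ and $\ell_1$ bounds deduced from the theorem in the original paper fail as stated, and we give corrected versions.
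\end{abstract}

\section{Introduction}

A piecewise-linear regression tree (PLRT) cuts the input space by threshold tests and fits a linear predictor on each cell. It can overfit through the choice of the predictors and through the choice of the cells. The main theorem of Lefakis, Zadorozhnyi and Blanchard \cite[Theorem~2]{LZB} says that these two costs add up. The generalization error is controlled by the Rademacher complexity of the worst fixed tree, plus a term for the logarithm of the number of trees.

The delicate part is the factor $\cM$ in front of the second term, where
\[
\cM^2=\sup_f\frac1n\sum_{i=1}^n f(\bx_i)^2 .
\]
The bounded differences inequality only gives $\frac1n\sum_i\sup_f f(\bx_i)^2$, which for $\ell$ leaves in dimension $d$ can be $d/\ell$ times larger. Keeping the supremum outside the sum is normally the job of Talagrand's concentration inequality for Rademacher processes.

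Our observation is that this job needs no separate tool. The loss function has to be removed anyway, and the usual way to do so is to replace one summand at a time, comparing the maximizers for the two values of its sign. The same two maximizers also bound the effect of flipping that sign. If we subtract the square of each summand \emph{inside} the supremum, these squares pay for the fluctuation, and the comparison holds for exponential moments. At the end all the squares belong to a single function $f$, which is how $\cM$ appears.

\section{Related work}

The proof in \cite{LZB} combines the Rademacher risk bound \cite{BM}, McDiarmid's inequality \cite{McD}, the contraction principle \cite{LT}, an enumeration of trees by Catalan numbers, and a lemma on unions of classes due to Maurer, Pontil and Romera-Paredes \cite{MPR}. That lemma carries the difficulty. It is obtained by integrating a concentration inequality of the kind discovered by Talagrand \cite{Tal}. Other union lemmas, such as \cite[Lemma~7]{GRS}, have a uniform bound on the functions in place of $\cM$ and do not give the theorem.

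The concentration inequality has several proofs: by logarithmic Sobolev inequalities \cite{BLM}, by Marton's couplings (see \cite{MR} for a recent account), and by Maurey's convex property~$(\tau)$ \cite{Mau}. Maurey's proof is the shortest we know and the closest to ours. It tensorizes a one-dimensional inequality for infimal convolutions of convex functions, and it implies our Lemma~\ref{lem:contr} for $\phi_i(t)=\lambda t$, with the penalty doubled. After any of these arguments, the contraction principle still has to be proved.

The comparison of two maximizers is taken from the proof of contraction by Meir and Zhang \cite{MZ}; see also \cite[Lemma~26.9]{SSBD}. Rademacher sums with a quadratic penalty are known as offset processes \cite{LRS}, and their concentration is studied in \cite{KRV}. Lemma~\ref{lem:chain} is the martingale argument behind McDiarmid's inequality, with a function that may change at each step. Bounding a maximum by a sum of exponentials is classical \cite{BLM}, as is Step~2 in the proof of Theorem~\ref{thm:main} \cite{BBL,BM}. Partitions induced by trees are counted in detail in \cite{LLM}. Our contribution is the joint proof of contraction and concentration in Lemma~\ref{lem:contr}, together with an encoding of splits that avoids enumerating tree shapes.

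Section~\ref{sec:setup} defines the model class. Section~\ref{sec:theory} states the results and compares the proof with the earlier ones, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:main} contains the entire proof of the main theorem, and Appendix~\ref{app:norms} treats particular norms.

\section{Problem setup}
\label{sec:setup}

\subsection{Regression setting}

Write $[n]=\{1,\dots,n\}$. The sample $\mathbb{S}=(\bx_i,y_i)_{i\in[n]}$ consists of independent copies of a pair $(\bx,y)\in\mathbb{R}^d\times\mathbb{R}$ with $\|\bx\|_2\le K$ and $|y|\le R$. Splits use a fixed measurable feature map $\psi=(\psi^1,\dots,\psi^D):\mathbb{R}^d\to\mathbb{R}^D$. Regression vectors lie in $B=\{w\in\mathbb{R}^d:\|w\|\le W\}$, where the norm is arbitrary.

\subsection{Regression tree formalism}

By a \emph{tree} we mean a pair $\tau=(T,(i_s,t_s)_{s\in T^\circ})$, where $T$ is a binary tree with $\ell$ leaves and each of its $\ell-1$ interior nodes $s\in T^\circ$ carries a test $\psi^{i_s}(\bx)\ge t_s$, with $(i_s,t_s)\in[D]\times\mathbb{R}$. The leaves correspond to cells $\Lambda_1,\dots,\Lambda_\ell$ partitioning $\mathbb{R}^d$, some of which may be empty. The model class of \cite{LZB} is
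\[
\cF=\bigcup_\tau\cF_\tau,\qquad
\cF_\tau=\Big\{\bx\mapsto\sum_{j=1}^\ell\langle w_j,\bx\rangle\,\mathbf{1}(\bx\in\Lambda_j)\;:\;w_1,\dots,w_\ell\in B\Big\}.
\]
Let $F$ be such that $|f(\bx)|\le F$ for all $f\in\cF$ and $\|\bx\|_2\le K$. The suprema below are measurable, since thresholds and regression vectors can be restricted to countable dense sets.

\section{Theoretical analysis}
\label{sec:theory}

\subsection{Preliminaries and aim}

Let $L(f)=\E(f(\bx)-y)^2$ and $L_n(f)=\frac1n\sum_i(f(\bx_i)-y_i)^2$. With independent uniform signs $\sigma_1,\dots,\sigma_n$, independent of the sample, put
\[
\Rad(\cF_\tau)=\E_\sigma\sup_{f\in\cF_\tau}\frac1n\sum_{i=1}^n\sigma_if(\bx_i).
\]
We want to bound $Z=\sup_{f\in\cF}(L(f)-L_n(f))$ by the two empirical quantities
\[
\hat r=\max_\tau\Rad(\cF_\tau),\qquad
\cM=\Big(\sup_{f\in\cF}\frac1n\sum_{i=1}^nf(\bx_i)^2\Big)^{1/2}.
\]

Apart from the inequalities of Jensen and Markov, we use only Hoeffding's lemma \cite{Hoe}: if a random variable $X$ takes values in an interval of length $c$, then
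\begin{equation}\label{eq:hoeff}
\log\E e^X\le\E X+c^2/8 .
\end{equation}
The following lemma lets us work with one variable at a time.

\begin{lemma}\label{lem:chain}
Let $H_0,\dots,H_n$ be bounded measurable functions of independent random variables $\xi_1,\dots,\xi_n$, and let $\E_k$ denote expectation over $\xi_k$ alone. If $\log\E_ke^{H_k}\le\E_kH_{k-1}$ for every $k\in[n]$, then $\log\E e^{H_n}\le\E H_0$.
\end{lemma}

\subsection{Generalization error bound for the class of PLRT}

The key step is a contraction inequality with an exponential moment on the left and a plain expectation on the right.

\begin{lemma}\label{lem:contr}
Let $I$ be an interval, let $A\subset I^n$ be nonempty and compact, and let $\phi_1,\dots,\phi_n:I\to\mathbb{R}$ be $\lambda$-Lipschitz. Then
\[
\log\E\exp\Big(\max_{a\in A}\sum_{i=1}^n\big(\sigma_i\phi_i(a_i)-\phi_i(a_i)^2\big)\Big)
\;\le\;\lambda\,\E\max_{a\in A}\sum_{i=1}^n\sigma_ia_i .
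\]
\end{lemma}

On a fixed sample, a tree partitions $[n]$ into nonempty unlabelled blocks, by grouping the points that reach the same leaf.

\begin{lemma}\label{lem:count}
On any sample, the trees with $\ell$ leaves induce at most $(nD)^{\ell-1}$ partitions of $[n]$.
\end{lemma}

Applying Lemma~\ref{lem:contr} to each partition and summing leads to the main result.

\begin{theorem}\label{thm:main}
Let $0<\delta<2$. With probability at least $1-\delta/2$, every $f\in\cF$ satisfies
\begin{equation}\label{eq:new}
L(f)-L_n(f)\le4(R+F)\Big(\hat r+2\cM\sqrt{\frac{(\ell-1)\log(nD)}{n}}\Big)+3(R+F)^2\sqrt{\frac{\log(2/\delta)}{2n}},
\end{equation}
and therefore also the bound of \cite[Theorem~2]{LZB},
\begin{equation}\label{eq:old}
L(f)-L_n(f)\le4(R+F)\Big(\hat r+4\cM\sqrt{\frac{\ell\log(enD)}{n}}+(R+2F)\sqrt{\frac{\log(2/\delta)}{2n}}\Big).
\end{equation}
\end{theorem}

\subsection{Euclidean and Lasso-type constraints}

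This subsection is not needed for Theorem~\ref{thm:main}. It makes the bound explicit for the two norms studied in \cite{LZB}. Put $\hat\Sigma=\frac1n\sum_i\bx_i\bx_i^\top$ and $\kappa=\frac1n\sum_i\|\bx_i\|_\infty^2$.

\begin{proposition}\label{prop:norms}
If $B=\{\|w\|_2\le W\}$, then
\[
\hat r\le W\sqrt{\frac{\ell\tr\hat\Sigma}{n}},\qquad
\cM^2\le W^2\min\{\tr\hat\Sigma,\ \ell\|\hat\Sigma\|_{op}\}.
\]
If $B=\{\|w\|_1\le W\}$, then
\[
\hat r\le W\sqrt{\frac{2\ell\kappa\log(2d)}{n}},\qquad
\cM^2\le W^2\min\{\kappa,\ \ell\|\hat\Sigma\|_{op}\}.
\]
\end{proposition}

The bounds on $\hat r$ are those of \cite{LZB}, up to constants. For $\cM$, Propositions~1 and~2 of \cite{LZB} use $\cM^2\le W^2\|\hat\Sigma\|_{op}$, without the factor $\ell$. That estimate is valid for one linear predictor, but a tree can use a different direction in each leaf. The resulting risk bounds are in fact false in general.

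\begin{proposition}\label{prop:counter}
For each of the two norms there is a sequence of problems with $W=K=F=1$ and $R=0$, along which $Z\ge1/8$ for every sample, while
\[
\frac{\ell}{n}\Big(\log(2d)+\E\|\hat\Sigma\|_{op}\,\log(enD)\Big)\longrightarrow0 .
\]
\end{proposition}

Here $\kappa\le\tr\hat\Sigma\le1$, so for fixed $\delta$ the risk bounds in Propositions~1 and~2 of \cite{LZB} tend to zero in probability, although $Z$ does not. The main theorem of \cite{LZB} is stated in terms of $\cM$ and is unaffected.

\subsection{Discussion of the results}

\begin{remark}
The shortest proof of \eqref{eq:old} that we can assemble from the literature uses the inequalities of Maurey and McDiarmid and the contraction principle. Written out, it contains three inductions over the coordinates, each with its own one-dimensional estimate, and a passage from infimal convolutions to suprema. The present proof has one induction (Lemma~\ref{lem:chain}) and one analytic estimate~\eqref{eq:hoeff}, each used twice. Both are already needed for McDiarmid's inequality. The whole concentration argument for Rademacher suprema is replaced by the line \eqref{eq:gap}, inserted into the proof of contraction.
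\end{remark}

\begin{remark}
The proof also avoids two slips in the original derivation. The estimate $\frac1\ell\binom{2\ell-2}{\ell-1}\le e^\ell/\ell$ used there for the number of tree shapes fails for large $\ell$, and Lemma~\ref{lem:count} does not count shapes. Also, two deviation bounds at level $\delta/2$ give confidence $1-\delta$. We use a single one and obtain the announced $1-\delta/2$.
\end{remark}

\section{Conclusion}
\label{sec:conc}

The generalization bound for piecewise-linear regression trees, including its factor $\cM$, needs no tools beyond those of the basic Rademacher risk bound. A quadratic penalty in the contraction argument supplies the missing concentration. Trees enter only through Lemma~\ref{lem:count}, so the argument applies equally to other classes that reduce to a finite union on each sample.

\appendix

\section{Appendix. Proofs}

\subsection{The generalization error bound}
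\label{app:main}

\begin{proof}[of Lemma~\ref{lem:chain}]
Let $G_k=\E_{k+1}\cdots\E_nH_k$, so that $G_0=\E H_0$ and $G_n=H_n$. Then $G_k-G_{k-1}=\E_{k+1}\cdots\E_n(H_k-\E_kH_{k-1})$. By Jensen's inequality and the hypothesis,
\[
\E_ke^{G_k-G_{k-1}}\le\E_{k+1}\cdots\E_n\,\E_ke^{H_k-\E_kH_{k-1}}\le1 .
\]
Since $G_{k-1}$ does not depend on $\xi_k$, we get $\E e^{G_k}\le\E e^{G_{k-1}}$ for every $k$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:contr}]
It suffices to check the hypothesis of Lemma~\ref{lem:chain} for
\[
H_k=\max_{a\in A}\Big(\sum_{i\le k}\big(\sigma_i\phi_i(a_i)-\phi_i(a_i)^2\big)+\lambda\sum_{i>k}\sigma_ia_i\Big).
\]
Fix all signs except $\sigma_k$. Let $h(a)$ be the sum of the terms with $i\ne k$, which is the same in $H_k$ and $H_{k-1}$. Let $a$ and $b$ attain the maximum in $H_k$ for $\sigma_k=1$ and $\sigma_k=-1$ respectively, and put $p=\phi_k(a_k)$, $q=\phi_k(b_k)$. The two values of $H_k$ are
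\[
u=h(a)+p-p^2,\qquad v=h(b)-q-q^2 .
\]
Trying each maximizer with the other sign gives $v\ge u-2p$ and $u\ge v+2q$. Thus
\begin{equation}\label{eq:gap}
2q\le u-v\le2p,\qquad\text{so}\qquad(u-v)^2\le4(p^2+q^2).
\end{equation}
By \eqref{eq:hoeff}, \eqref{eq:gap} and the Lipschitz condition,
\begin{align*}
\log\E_ke^{H_k}\le\frac{u+v}{2}+\frac{(u-v)^2}{8}
&\le\frac{h(a)+h(b)+p-q}{2}\\
&\le\frac{h(a)+h(b)+\lambda|a_k-b_k|}{2}\le\E_kH_{k-1}.
\end{align*}
For the last step, bound the maximum in $H_{k-1}$ from below using whichever of $a,b$ has the larger $k$th coordinate when $\sigma_k=1$, and the other one when $\sigma_k=-1$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:count}]
Start from the single block $[n]$ and perform the $\ell-1$ splits in turn, parents before children. Each split has the same effect as one of the $nD$ instructions
\begin{center}
``split the block containing $j$ by the test $\psi^i(\cdot)\ge\psi^i(\bx_j)$'',\qquad $(j,i)\in[n]\times[D]$.
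\end{center}
Indeed, let $i$ be the feature tested. If the split cuts a block in two, choose $j$ to minimize $\psi^i(\bx_j)$ over the part that passes the test. If it leaves the partition unchanged, choose $j$ to minimize $\psi^i(\bx_j)$ over $[n]$. The list of $\ell-1$ instructions determines the final partition. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Put $C=R+F$, which we may assume positive. Write $\xi_i=(\bx_i,y_i)$ and
\[
g_f(\bx,y)=(f(\bx)-y)^2\in[0,C^2],\qquad
\rho=\E_\sigma\sup_{f\in\cF}\frac1n\sum_i\sigma_ig_f(\xi_i).
\]

\emph{Step 1: bounding $\rho$ on a fixed sample.}
The set $A_\tau=\{(f(\bx_i))_{i\in[n]}:f\in\cF_\tau\}\subset[-F,F]^n$ is a linear image of $B^\ell$, hence compact. It depends only on the partition induced by $\tau$, because all leaves use the same $B$. By Lemma~\ref{lem:count} we may let $\tau$ range over at most $N=(nD)^{\ell-1}$ trees.

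For $\lambda>0$ let
\[
\phi_i(t)=\frac{\lambda}{2C}\big((t-y_i)^2-y_i^2\big),\qquad
X_\tau=\max_{a\in A_\tau}\sum_i\sigma_i\phi_i(a_i).
\]
Each $\phi_i$ is $\lambda$-Lipschitz on $[-F,F]$ and vanishes at $0$, so $\sum_i\phi_i(a_i)^2\le\lambda^2n\cM^2$ on $A_\tau$. Lemma~\ref{lem:contr} therefore gives $\log\E_\sigma e^{X_\tau}\le\lambda n\hat r+\lambda^2n\cM^2$. Since $\sum_i\sigma_iy_i^2$ has mean zero and does not involve $f$, Jensen's inequality yields
\[
\frac{\lambda n}{2C}\,\rho=\E_\sigma\max_\tau X_\tau\le\log\sum_\tau\E_\sigma e^{X_\tau}\le\log N+\lambda n\hat r+\lambda^2n\cM^2 .
\]
Divide by $\lambda n$ and take the infimum over $\lambda>0$ to obtain
\begin{equation}\label{eq:rho}
\rho\le2C\Big(\hat r+2\cM\sqrt{\frac{\log N}{n}}\Big).
\end{equation}

\emph{Step 2: comparing $Z$ with $\rho$.}
Let $(\xi_i')$ be an independent copy of the sample. By Jensen's inequality, and because swapping $\xi_i$ with $\xi_i'$ preserves the joint law,
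\[
\E Z\le\E\sup_f\frac1n\sum_i\big(g_f(\xi_i')-g_f(\xi_i)\big)
=\E\sup_f\frac1n\sum_i\sigma_i\big(g_f(\xi_i')-g_f(\xi_i)\big)\le2\E\rho .
\]
So $\Phi=Z-2\rho$ has $\E\Phi\le0$. Changing one $\xi_k$ moves each of $Z$ and $\rho$ by at most $C^2/n$, and hence moves $\Phi$ by at most $c=3C^2/n$. By \eqref{eq:hoeff}, Lemma~\ref{lem:chain} applies to $H_k=\mu\Phi-k\mu^2c^2/8$ for any $\mu>0$, and gives $\E e^{\mu\Phi}\le e^{n\mu^2c^2/8}$. Markov's inequality with $\mu=4t/(nc^2)$ then shows that
\[
\mathbb{P}(\Phi>t)\le e^{-2t^2/(nc^2)}=\frac\delta2
\qquad\text{for}\quad t=3C^2\sqrt{\frac{\log(2/\delta)}{2n}} .
\]
Outside this event $Z\le2\rho+t$, which together with \eqref{eq:rho} gives \eqref{eq:new}. Each term of \eqref{eq:new} is at most the corresponding term of \eqref{eq:old}. \qed
\end{proof}

\subsection{The results for particular norms}
\label{app:norms}

\begin{proof}[of Proposition~\ref{prop:norms}]
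Let $\|\cdot\|_*$ be the dual norm. For a block $J$ of the partition induced by $\tau$, put $S_J=\sum_{i\in J}\sigma_i\bx_i$ and $v_J=\sum_{i\in J}\|\bx_i\|_*^2$. Then $n\Rad(\cF_\tau)=W\sum_J\E_\sigma\|S_J\|_*$.

In the Euclidean case, $\E_\sigma\|S_J\|_2\le\sqrt{v_J}$ by Jensen's inequality. In the Lasso case, $\|S_J\|_\infty$ is a maximum of $2d$ Rademacher sums. Bounding it by a sum of exponentials and using \eqref{eq:hoeff} gives $\mu\E_\sigma\|S_J\|_\infty\le\log(2d)+\mu^2v_J/2$ for all $\mu>0$, so $\E_\sigma\|S_J\|_\infty\le\sqrt{2v_J\log(2d)}$. The bounds on $\hat r$ follow from $\sum_J\sqrt{v_J}\le(\ell\sum_Jv_J)^{1/2}$.

The bounds on $\cM$ follow by averaging over $i$ the inequalities $f(\bx_i)^2\le W^2\|\bx_i\|_*^2$ and $f(\bx_i)^2\le\sum_{j=1}^\ell\langle w_j,\bx_i\rangle^2$, since $\|w_j\|_2\le W$ in both cases. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:counter}]
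Let $d\to\infty$, with $n=d^2$ and $\ell=2d$. Fix a set $U\subset[1/2,1]$ of $2d$ numbers. Let $y=0$, and let $\bx$ be uniform on the $2d^2$ points $u\mathbf{e}_j$, where $u\in U$ and $\mathbf{e}_1,\dots,\mathbf{e}_d$ is the standard basis. The features of $u\mathbf{e}_j$ are the index $j$ and the indicators $\mathbf{1}(u\in V)$ for all $V\subseteq U$, so $D=4^d+1$.

Given a sample, use $d-1$ splits to separate the axes. On each axis, use one more split to separate the sampled points from the others. On axis $j$, assign the vector $0$ to the sampled points and $\mathbf{e}_j$ to the others. This predictor is admissible for both norms and has $L_n(f)=0$. At least half of the support is unsampled, and the loss there is at least $1/4$. Hence $Z\ge1/8$.

Let $\hat p_j$ be the fraction of the sample on axis $j$. The matrix $\hat\Sigma$ is diagonal with $j$th entry at most $\hat p_j$, so
\[
\E\|\hat\Sigma\|_{op}^2\le\sum_{j=1}^d\E\hat p_j^2\le\frac1d+\frac1n\le\frac2d .
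\]
Since $\ell/n=2/d$ and $\log(enD)=O(d)$, the expression in the proposition is $O(d^{-1/2})$. \qed
\end{proof}

\end{document}
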